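# Latency matters: sharp limits on robust growth with a delayed factor and constant volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binkert, Itkin, Mangers Bastian and Teichmann showed that a stochastic factor with known dynamics can raise the robust growth rate of an ergodic market. Their investor sees the factor in real time. We determine how much of the improvement survives when prices are seen in real time but the factor arrives with a small delay $\delta$. We work in any dimension, with a constant covariance matrix and under regularity, integrability and tail conditions.

Whenever the factor improves robust growth, the robust growth rate jumps down at $\delta=0$. Its limit as $\delta\downarrow0$ is the worst case over all asset–factor correlations, even though the correlation is known. This limit is given by a total variation regularization of the real-time strategy. In those authors' numerical Gaussian pairs trading example, every positive delay removes the whole improvement.

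We then restrict to models whose optimal growth rate is at most $K$, with $K$ above and bounded away from the real-time robust rate. If the real-time strategy is $C^1$ with a nonzero, bounded, Lipschitz derivative in the factor, the loss has order $\min\{1,\sqrt{K\delta}\}$. For fixed $K$ we find the sharp constant as $\delta\downarrow0$.

## 1 Introduction

We study robust long-run investment when a trading signal reaches the investor late. The market consists of prices $X$ and a non-traded factor $Y$. The investor knows their covariance $c$, their joint ergodic density $p$ and the drift of $Y$, but not the drift of $X$. Let $\mathcal P$ be the class of models consistent with this knowledge and $g$ the asymptotic growth rate. Our subject is
$$\lambda_\delta=\sup_{\theta\in\Theta_\delta}\inf_{\mathbb P\in\mathcal P}g(\theta;\mathbb P),$$
where a strategy in $\Theta_\delta$ uses, at time $t$, the prices up to $t$ and the factor up to $t-\delta$.

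Kardaras and Robertson [14] solved the problem without a factor. Itkin, Koch, Larsson and Teichmann [13] added a factor with unknown drift and found that the optimal strategy ignores it. We call their growth rate $\lambda_\Pi$. Binkert, Itkin, Mangers Bastian and Teichmann [4] introduced the class $\mathcal P$ and solved the case $\delta=0$. Their rate $\lambda_{\mathcal P}$ typically exceeds $\lambda_\Pi$, and their strategy $\theta^*(X_t,Y_t)$ uses the factor.

Under the worst-case model of [4], a delay costs only $O(\delta)$ when $\theta^*$ is regular. One might therefore expect their theorem to extend to small delays with a small error. For constant $c$, under Assumption 2.1 below, we show that it does not:
$$\lim_{\delta\downarrow0}\lambda_\delta<\lambda_{\mathcal P}\qquad\text{whenever }\lambda_{\mathcal P}>\lambda_\Pi .$$
Theorem 4.1 computes this limit exactly. Theorem 4.2 shows, for regular $\theta^*$, that continuity returns if no model may offer a growth rate above a fixed $K>\lambda_{\mathcal P}$. The loss is then asymptotic to $\Gamma\sqrt{2(K-\lambda_{\mathcal P})\delta}$, with $\Gamma$ explicit.

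The closest work on delay treats a fixed model in which the *price* is observed late. Dolinsky and Zouari [9] and Bank and Dolinsky [3] obtain volatility control problems as scaling limits, and Dolinsky [8] studies a mean-reverting price. We know of no earlier result on a delayed factor in the ergodic robust problem.

Our worst-case models hide a large drift from the investor. This idea comes from insider trading: see [1, 11] for linear constructions, [7] for Markov bridges, and [2] for a related use of filtering in causal transport. Here the construction must also preserve a general density $p$ exactly, while the drift of $Y$ may depend on $X$. We achieve this by a mimicking argument in the spirit of [6, 15].

Section 2 gives the setup and Section 3 the heuristics. Section 4 states the results, Section 5 interprets them, and Section 6 applies them to pairs trading. Section 7 concludes. The main proofs are in Appendix A.

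## 2 Setup

### 2.1 Problem formulation

Let $F=\mathbb R^d\times\mathbb R^m$ and let $Z=(X,Y)$ be the coordinate process on $C([0,\infty);F)$, with natural filtration $(\mathcal F_t)$. For matrices, $R:M=\operatorname{Tr}(R^\top M)$, $|M|_{op}$ is the operator norm, and $|M|_*$ is the sum of the singular values. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$.

The covariance is constant and positive definite. After separate linear changes of $x$ and $y$, which do not affect the problem,
$$c=\begin{pmatrix}I&\rho\\ \rho^\top&I\end{pmatrix},\qquad |\rho|_{op}<1 .$$
As in [4], $\mathcal P$ consists of the laws under which
$$dX_t=dA_t+dW^X_t,\qquad dY_t=b(Z_t)\,dt+dW^Y_t \tag{1}$$
and $\frac1T\int_0^Tf(Z_t)dt\to\int fp$ almost surely for each locally bounded $f\in L^1(p)$. Here $W=(W^X,W^Y)$ is a Brownian motion with covariance $c$, and $A$ is any continuous adapted process of finite variation.

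Let $\mathcal P^K$ be the subclass on which $dA_t=\alpha_tdt$ and
$$\limsup_{T\to\infty}\frac1{2T}\int_0^T|\alpha_t|^2dt\le K\quad\text{a.s.}$$
In these models even a fully informed investor has growth rate at most $K$. Each $\mathcal P^K$ lies in the finite growth class $\mathcal P_0$ of [4].

A strategy is a predictable process $\theta$ that is $X$-integrable under every $\mathbb P\in\mathcal P$. Its wealth is $V^\theta=\mathcal E(\int\theta\cdot dX)$, and $g(\theta;\mathbb P)$ is the essential infimum of $\liminf_T\frac1T\log V_T^\theta$. The class $\Theta_\delta$ consists of the strategies that are predictable for
$$\mathcal G^\delta_t=\sigma\big(X_s,Y_{(s-\delta)^+}:s\le t\big).$$
We define $\lambda_{\delta,K}$ like $\lambda_\delta$, with $\mathcal P^K$ in place of $\mathcal P$. Since $\lambda_\delta$ is nonincreasing, $\lambda_{0+}=\lim_{\delta\downarrow0}\lambda_\delta$ exists.

### 2.2 Assumptions and the real-time solution

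For a vector field $\beta$ and a $d\times m$ matrix field $R$, put
$$L^{\beta,R}\phi=\tfrac12\Delta\phi+R:\nabla_{xy}\phi+\beta\cdot\nabla_x\phi+b\cdot\nabla_y\phi .$$
The following conditions hold throughout.

**Assumption 2.1.**

1. The density $p$ is positive and $C^2$, its $x$-marginal $p_X$ is $C^1$, $b$ is locally Lipschitz, and $b,\nabla\log p\in L^2(p)$.
2. There is a locally Lipschitz $\xi\in L^2(p;\mathbb R^d)$ with $\int (L^{\xi,\rho}\phi)\,p=0$ for all $\phi\in C_c^\infty(F)$.
3. For each compact $O\subset\mathbb R^m$ there is $r_0>0$ such that $x\cdot\nabla_x\log p\le-d$ when $|x|\ge r_0$ and $y\in O$.

The first two conditions are versions of those in [4]. The third allows Gaussian and Student tails.

Let $\mathcal H$ be the closure of $\{\nabla_x\phi:\phi\in C_c^\infty(F)\}$ in $L^2(p)$, and let $\theta^*$ be the projection of $\xi$ onto $\mathcal H$. The growth formula of [4] is
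$$\lambda_{\mathcal P}=\tfrac12\|\theta^*\|^2 .$$
Appendix A.1 confirms it under our assumptions. The rate of [13, 14] is $\lambda_\Pi=\frac12\|\widehat\theta\|^2$, where $\widehat\theta=\frac12\nabla\log p_X$.

For $\psi\in C_c^\infty(\mathbb R^d)$, condition 2 and a cutoff in $y$ give $\langle\theta^*,\nabla\psi\rangle=-\frac12\int\Delta\psi\,p=\langle\widehat\theta,\nabla\psi\rangle$. These gradients are dense among the square integrable gradient fields that do not depend on $y$: truncate, cut off and mollify the potential. So $\widehat\theta$ is the projection of $\theta^*$ onto those fields. In particular, $\lambda_{\mathcal P}>\lambda_\Pi$ exactly when $\theta^*$ depends on $y$. Itô's formula for the strategies $\nabla\psi(X_t)$ shows that $\lambda_\delta\ge\lambda_\Pi$ for every $\delta$.

## 3 The effect of a delay: a heuristic approach

If the correlation is $R(z)$, Itô's formula shows that the real-time strategy $\nabla_x\phi(Z_t)$ has growth rate
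$$G_R(\phi)=-\int\Big(L^{0,R}\phi+\tfrac12|\nabla_x\phi|^2\Big)p .$$
Thus $\Lambda(R)=\sup_{\phi\in C_c^\infty}G_R(\phi)$ is the growth formula of [4] for correlation $R$, and $\Lambda(\rho)=\lambda_{\mathcal P}$.

A fast drift can imitate correlation. Let $Y$ and $W^X$ be independent scalar Brownian motions, let $|r|<1$, and consider a process of the kind studied in [1, 11]:
$$dX_t=\frac r{1-r^2}\,\frac{Y_t-rX_t}{t}\,dt+dW^X_t .$$
Here $[X,Y]=0$. Yet $X$ is a Brownian motion in its own filtration, and $Y_t$ given the price history is $\mathcal N(rX_t,(1-r^2)t)$. This is exactly what correlation $r$ would produce.

In general, let $\pi_t$ be the conditional density of the unseen factor. In the filtering equation, adding $S$ to the correlation has the same effect as adding
$$\eta_t=-\pi_t^{-1}\operatorname{div}_y(S\pi_t)$$
to the price drift. This drift has conditional mean zero, so the delayed investor cannot exploit it. This suggests $\lambda_\delta\le\inf_R\Lambda(R)$.

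Since $\pi_t$ has width $\sqrt\delta$, the drift $\eta$ has size $|S|/\sqrt\delta$. A growth bound $K$ therefore allows correlation changes of size $\sqrt{K\delta}$.

## 4 Main results

Define
$$\mathcal S=\Big\{S\in C_c^\infty(F;\mathbb R^{d\times m}):\sup_F|\rho+S|_{op}<1\Big\},\qquad \mathsf DS=p^{-1}\operatorname{div}_y(pS),$$
with the divergence taken row by row. For $\vartheta\in L^2(p;\mathbb R^d)$ let $\operatorname{TV}(\vartheta)=\sup_{S\in\mathcal S}\langle\vartheta,-\mathsf DS\rangle$. This is a weighted total variation in $y$. For smooth $\vartheta$,
$$\operatorname{TV}(\vartheta)=\int\big(|\nabla_y\vartheta|_*-\rho:\nabla_y\vartheta\big)\,p. \tag{2}$$

**Theorem 4.1 (Vanishing delay).** Under Assumption 2.1,
$$\lambda_{0+}=\inf_{S\in\mathcal S}\Lambda(\rho+S)=\lambda_{\mathcal P}-\min_{\vartheta\in\mathcal H}\Big\{\tfrac12\|\vartheta-\theta^*\|^2+\operatorname{TV}(\vartheta)\Big\}. \tag{3}$$
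If $\lambda_{\mathcal P}>\lambda_\Pi$, then $\lambda_{0+}<\lambda_{\mathcal P}$. The limit is unchanged if $\mathcal P$ is replaced by $\bigcup_{K<\infty}\mathcal P^K$.

**Theorem 4.2 (Square-root law).** In addition to Assumption 2.1, suppose that $\theta^*$ is $C^1$ and that $M=\nabla_y\theta^*$ is bounded, Lipschitz and not identically zero. Put
$$\Gamma^2=\int\operatorname{Tr}\big(M(I-\rho^\top\rho)M^\top\big)\,p .$$

(a) For each $K_0>\lambda_{\mathcal P}$ there is $C$ such that, for all $K\ge K_0$ and $\delta\in(0,1]$,
$$C^{-1}\min\{1,\sqrt{K\delta}\}\le\lambda_{\mathcal P}-\lambda_{\delta,K}\le C\min\{1,\sqrt{K\delta}\}.$$

(b) For each fixed $K>\lambda_{\mathcal P}$,
$$\lim_{\delta\downarrow0}\frac{\lambda_{\mathcal P}-\lambda_{\delta,K}}{\sqrt\delta}=\Gamma\sqrt{2(K-\lambda_{\mathcal P})}.$$

The next result supplies the adversarial models for Theorems 4.1 and 4.2(a).

**Proposition 4.3 (Imitating a correlation).** Let $\xi$ be any field as in Assumption 2.1. Let $S\in\mathcal S$, $\beta=\xi+\mathsf DS$, $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Let $\widetilde{\mathbb P}$ be the law of the diffusion started from $p$ whose generator is $L^{\xi,\rho}$ on the first fraction $\varepsilon$ of each interval $[k\delta,(k+1)\delta]$ and $L^{\beta,\rho+S}$ on the rest.

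There is $\mathbb P\in\mathcal P^K$, where
$$\sqrt{2K}=\max\{\|\xi\|,\|\beta\|\}+C|S|_{C^1}\,\delta^{-1/2},$$
with the following properties.

1. $Z_t$ has density $p$ for every $t$.
2. $\big((X_t)_{t\ge0},(Y_{k\delta})_{k\ge0}\big)$ has the same law under $\mathbb P$ and $\widetilde{\mathbb P}$.
3. Every $\theta\in\Theta_\delta$ satisfies $g(\theta;\mathbb P)\le\frac\varepsilon2\|\xi\|^2+\frac{1-\varepsilon}2\|\beta\|^2$.

The same constant $C$ works for all $\delta\le1$ and all multiples $sS$ with $s\in[0,1]$.

## 5 Financial insights

Write $J(\vartheta)=\langle\theta^*,\vartheta\rangle-\frac12\|\vartheta\|^2-\operatorname{TV}(\vartheta)$, so that (3) reads $\lambda_{0+}=\max_{\mathcal H}J$. By Lemma A.2, this is also the supremum over $\phi\in C_c^\infty(F)$ of
$$J(\nabla_x\phi)=G_0(\phi)-\int|\nabla_{xy}\phi|_*\,p. \tag{4}$$
The right side does not contain $\rho$. An arbitrarily short delay therefore costs exactly the value of knowing the correlation. By Proposition 4.3, the responsible drift can be invisible in data consisting of continuous prices and regularly sampled factor values.

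The minimization in (3) is a weighted version of total variation denoising [16]. Reacting to the factor now has a cost that is linear in the size of the reaction. The investor should flatten $\theta^*$ in $y$, possibly until the factor disappears from it. The strategy in Appendix A.2 combines the flattened rule with small momentum positions. These pay off when the price moves quickly ahead of the delayed signal.

Theorem 4.2 locates the transition. For regular $\theta^*$, the rate of [4] is a good approximation precisely when $K\delta$ is small, that is, when a fully informed trader earns little during one delay period.

## 6 Examples

### 6.1 One asset and one factor

For $d=m=1$ define
$$R^\circ(x,y)=\rho+\frac1{p(x,y)}\int_{-\infty}^y\big(\widehat\theta(x)-\theta^*(x,y')\big)p(x,y')\,dy' .$$

**Corollary 6.1.** We have $\lambda_\delta=\lambda_\Pi$ for every $\delta>0$ if and only if $|R^\circ|\le1$ almost everywhere.

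*Proof.* By Lemma A.1, $\mathcal H=L^2(p)$. Hence $\widehat\theta$ is the conditional mean of $\theta^*$ given $x$. If $\vartheta\in L^2(p)$ and $\partial_y\vartheta\in C_c^\infty$, integration by parts gives
$$J(\vartheta)=\lambda_\Pi-\tfrac12\|\vartheta-\widehat\theta\|^2+\int\big(R^\circ\partial_y\vartheta-|\partial_y\vartheta|\big)p. \tag{5}$$
If $|R^\circ|\le1$, then $J(\partial_x\phi)\le\lambda_\Pi$ for all $\phi$, so $\lambda_{0+}=\lambda_\Pi$. Otherwise choose $\varphi\in C_c^\infty$ with $\int(R^\circ\varphi-|\varphi|)p>0$. Then $\vartheta=\widehat\theta+s\int_{-\infty}^y\varphi\,dy'$ has $J(\vartheta)>\lambda_\Pi$ for small $s>0$. ∎

### 6.2 Central Tendency Ornstein–Uhlenbeck model

Let $p$ be the bivariate $\mathcal N(0,\Sigma)$ density and $b=-y/(2\Sigma_Y)$. Put
$$\ell=y-\frac{\Sigma_{XY}}{\Sigma_X}x,\qquad v=\|\ell\|^2,\qquad q=\frac{\Sigma_{XY}}2\Big(\frac1{\Sigma_X}+\frac1{\Sigma_Y}\Big).$$
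The Lyapunov equation gives $\theta^*=\widehat\theta+(q-\rho)\ell/v$. Thus $R^\circ=q$, and
$$\lambda_\Pi=\frac1{8\Sigma_X},\qquad \lambda_{\mathcal P}=\lambda_\Pi+\frac{(q-\rho)^2}{2v},\qquad \lambda_{0+}=\lambda_\Pi+\frac{(|q|-1)_+^2}{2v}.$$
For the last formula, set $s=\int\partial_y\vartheta\,p=\langle\vartheta-\widehat\theta,\ell\rangle/v$. By (5) and Cauchy–Schwarz, $J(\vartheta)\le\lambda_\Pi-vs^2/2+qs-|s|$. The field $\widehat\theta+s\ell$ attains this value, and it remains to maximize over $s$.

After normalization, the parameters of [4, Section 7.3.2] are $\rho=0$, $\Sigma_X=7/8$, $\Sigma_Y=1$ and $\Sigma_{XY}=1/2$. Then $q=15/28$ and $v=5/7$, so
$$\lambda_{\mathcal P}=\frac{11}{32}\approx0.344,\qquad\text{but}\qquad \lambda_\delta=\lambda_\Pi=\frac17\approx0.143\quad\text{for every }\delta>0 .$$

Here $\Gamma=3/4$. For $K=2$ and a delay of one trading day, $\delta=1/252$, the leading term of the loss in Theorem 4.2(b) is about $0.086$ per year. Under the worst-case model of [4] alone, the loss is at most $\Gamma^2\delta/2\approx0.001$ to leading order.

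### 6.3 Fat tails

Following [4, Section 7.3.3], let $\rho=0$, let $p$ be a bivariate $t$-density with scale matrix $\Sigma$, and let $b=\frac12(\log p_Y)'$. We take $\nu>2$ degrees of freedom. Put
$$v_X=\frac{xy+\nu\Sigma_{XY}}{y^2+\nu\Sigma_Y},\qquad v_Y=\frac{xy+\nu\Sigma_{XY}}{x^2+\nu\Sigma_X}.$$
The conditional distribution functions satisfy $p_Y\partial_yF_{X|Y}=-v_Xp$ and $p_X\partial_xF_{Y|X}=-v_Yp$. The strategy of [4] is therefore
$$\theta^*=\frac{\partial_xp-\partial_y(v_Xp)}{2p}.$$
It is $O(1+|x|)$, so Assumption 2.1 holds. Integration gives $R^\circ=(v_X+v_Y)/2$, which is unbounded. Hence $\lambda_\Pi<\lambda_{0+}<\lambda_{\mathcal P}$ for every $\Sigma$: part of the improvement survives a short delay.

## 7 Conclusion

For constant covariance and under Assumption 2.1, the full improvement found in [4] requires real-time observation. Formula (3) gives the most that can be retained with a positive delay. We have not computed $\lambda_\delta$ at a fixed $\delta$ when $\lambda_{0+}>\lambda_\Pi$.

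Some restriction on volatility is necessary. In the stochastic volatility example of [4], the quadratic variation of the price reveals the factor, so delaying the factor has no effect. Models in which it reveals only part of the factor remain open.

## Appendix A Proofs

Besides the filtering equation [12], stated in (8), we use three published results.

* **Superposition** [18, Theorem 2.5]. Suppose a weakly continuous family of probability measures $(\mu_t)_{t\le T}$ solves a Fokker–Planck equation whose drift and covariance are Borel and $\mu_t\,dt$-integrable. Then the martingale problem has a solution with marginals $\mu_t$.
* **Stam's inequality** [17]. A smooth density $u$ on $\mathbb R^m$ with finite entropy satisfies $\int|\nabla u|^2/u\ge2\pi em\exp(\frac2m\int u\log u)$.
* **Time reversal** [10]. Consider a stationary diffusion with density $p$, constant nondegenerate covariance $c$ and drift $\mathbf b\in L^2(p)$. Its time reversal has covariance $c$ and drift $-\mathbf b+c\nabla\log p$.

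For $S\in\mathcal S$, integration by parts gives $\int(L^{\xi+\mathsf DS,\rho+S}\phi)p=0$ for all test functions. By superposition and local uniqueness, the corresponding diffusion started from $p$ is nonexplosive and stationary. By ellipticity, the law of $(Z_0,Z_t)$ is equivalent to Lebesgue measure for $t>0$. The diffusion is therefore ergodic.

### A.1 The variational problem

**Lemma A.1.** Let $\vartheta\in L^2(p;\mathbb R^d)$ satisfy $\partial_{x_i}\vartheta_j=\partial_{x_j}\vartheta_i$ in distributions. There are $\phi_n\in C_c^\infty(F)$ with $\nabla_x\phi_n\to\vartheta$ in $L^2(p)$ and $\limsup_n\operatorname{TV}(\nabla_x\phi_n)\le\operatorname{TV}(\vartheta)$.

*Proof.* The function $M\mapsto|M|_*-\rho:M$ is the support function of $\{S:|\rho+S|_{op}<1\}$. It lies between $(1-|\rho|_{op})|M|_*$ and $2|M|_*$. So if $\operatorname{TV}(\vartheta)<\infty$, then $\nabla_y\vartheta$ is a Radon measure and (2) holds in the sense of measures. If $\operatorname{TV}(\vartheta)=\infty$, only the $L^2$ estimates below are needed.

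Multiplying $\vartheta$ by a cutoff $\chi(y/n)$ increases $\operatorname{TV}$ by at most $C\|\vartheta\|/n$. We may thus assume that $\vartheta$ and its mollifications vanish for $y$ outside a compact set $O$. Take $r_0$ from Assumption 2.1.

We need a Hardy inequality. Let $j\in\{1,2\}$, $y\in O$ and $r_1\ge r_0$. For smooth $f$ with mean zero on the ball $B_{r_0}$,
$$\int_{B_{r_1}}\frac{|f|^j}{(1+|x|)^j}\,p\,dx\le C\int_{B_{r_1}}|\nabla f|^jp\,dx, \tag{6}$$
with $C$ independent of $y$ and $r_1$. Indeed, along a ray put $w=r^{d-1}p$. The tail condition says $(rw)'\le0$ for $r\ge r_0$, so $jr^{-j}w\le-(r^{1-j}w)'$. Integrating by parts and dropping the nonpositive term at $r_1$ gives
$$j\int_{r_0}^{r_1}|f/r|^jw\,dr\le\big(|f|^jr^{1-j}w\big)(r_0)+j\int_{r_0}^{r_1}|f/r|^{j-1}|\nabla f|\,w\,dr .$$
Apply Young's inequality if $j=2$, and integrate over directions. The trace and Poincaré inequalities on $B_{r_0}$ then give (6).

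Let $\vartheta^a$ be the mollification of $\vartheta$ at scale $a$. Write $\vartheta^a=\nabla_x\phi^a$, with $\phi^a$ smooth and $\phi^a(\cdot,y)$ of mean zero on $B_{r_0}$. Choose $\chi_n\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one on $B_n$, with $|\nabla\chi_n|\le1/(n(1+|x|))$. Then $\chi_n\phi^a\in C_c^\infty(F)$ and
$$\nabla_x(\chi_n\phi^a)=\chi_n\vartheta^a+\phi^a\nabla\chi_n,\qquad \nabla_{xy}(\chi_n\phi^a)=\chi_n\nabla_y\vartheta^a+\nabla\chi_n\otimes\nabla_y\phi^a .$$
Apply (6) to $\phi^a$ with $j=2$, and to the components of $\nabla_y\phi^a$ with $j=1$. Jensen's inequality and the continuity of $p$ yield
$$\limsup_{a\to0}\|\nabla_x(\chi_n\phi^a)-\chi_n\vartheta\|\le\frac Cn\|\vartheta\|,\qquad \limsup_{a\to0}\operatorname{TV}\big(\nabla_x(\chi_n\phi^a)\big)\le\Big(1+\frac Cn\Big)\operatorname{TV}(\vartheta).$$
A diagonal sequence proves the lemma. ∎

Let $\mathcal V=\{v/p:v\in C_c^\infty(F;\mathbb R^d),\ \operatorname{div}_xv=0\}$. Testing with $v=e_i\partial_{x_j}\varphi-e_j\partial_{x_i}\varphi$ and using Lemma A.1 shows that $\mathcal V^\perp=\mathcal H$.

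Every field in $\xi+\mathcal V$ satisfies condition 2 of Assumption 2.1, and the infimum of their norms is $\|\theta^*\|$. Their stationary diffusions give $\lambda_{\mathcal P}\le\frac12\|\theta^*\|^2$. The strategies $\nabla_x\phi(Z_t)$ give the reverse inequality, as in [4].

**Lemma A.2.** Let $\mathcal C=\xi+\mathcal V+\mathsf D\mathcal S$. Then
$$\sup_{\phi\in C_c^\infty}J(\nabla_x\phi)=\inf_{S\in\mathcal S}\Lambda(\rho+S)=\inf_{\beta\in\mathcal C}\tfrac12\|\beta\|^2=\max_{\mathcal H}J .$$

*Proof.* For $\beta\in\xi+\mathcal V+\mathsf DS$,
$$J(\nabla_x\phi)\le G_{\rho+S}(\phi)=\langle\beta,\nabla_x\phi\rangle-\tfrac12\|\nabla_x\phi\|^2\le\tfrac12\|\beta\|^2 .$$
So the first three quantities are in nondecreasing order.

Let $\vartheta$ be the element of least norm in the closure of the convex set $\mathcal C$. Then $\langle\vartheta,\beta\rangle\ge\|\vartheta\|^2$ for all $\beta\in\mathcal C$. Since $\mathcal V$ is a linear space, $\vartheta\in\mathcal V^\perp=\mathcal H$. Taking the infimum over $S$ gives $\langle\vartheta,\theta^*\rangle-\operatorname{TV}(\vartheta)\ge\|\vartheta\|^2$, that is, $J(\vartheta)\ge\frac12\|\vartheta\|^2$. Finally, Lemma A.1 gives $\sup_{\mathcal H}J\le\sup_\phi J(\nabla_x\phi)$. ∎

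### A.2 A strategy for the delayed investor

**Lemma A.3.** For every $\phi\in C_c^\infty(F)$, we have $\lambda_{0+}\ge J(\nabla_x\phi)$.

*Proof.* Fix $\varepsilon\in(0,1)$. Constants $C$ depend only on $\phi$ and the inputs, while $C_\varepsilon$ may also depend on $\varepsilon$.

*Step 1: a pointwise inequality.* In this proof put $M=\nabla_{xy}\phi$, $P=(MM^\top)^{1/2}+2\varepsilon I$ and $Q=(M^\top M)^{1/2}+2\varepsilon I$. The singular value decomposition gives
$$u^\top Mv\le\tfrac12u^\top Pu+\tfrac12v^\top Qv-\varepsilon(|u|^2+|v|^2).$$
Both $\operatorname{Tr}P$ and $\operatorname{Tr}Q$ are at most $|M|_*+C\varepsilon$. Let
$$\psi(u)=\sqrt{1+|u|^2}-1,\qquad \Psi_z(u)=\varepsilon^2\psi\big(P(z)^{1/2}u/\varepsilon\big).$$
Then $\Psi_z\ge0$, $|\nabla\Psi_z|\le C\varepsilon$ and $\Delta\Psi_z\le\operatorname{Tr}P(z)$. We claim that, for all $z=(x,y)$, $u$ and $v$,
$$\begin{aligned}\phi(x+u,y+v)-\phi(x+u,y)\le{}&\nabla_y\phi(z)\cdot v+\tfrac12v^\top(\nabla_y^2\phi+Q)(z)v\\&+\Psi_z(u)+C_\varepsilon\big(|v|^2\wedge|v|^3\big).\end{aligned} \tag{7}$$
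For $|u|,|v|\le r_\varepsilon$ with $r_\varepsilon$ small, this follows from Taylor's formula, because $\Psi_z(u)=\frac12u^\top Pu+O(|u|^4/\varepsilon^2)$. For $|u|\ge r_\varepsilon$, the term $\Psi_z(u)$ is bounded away from zero and all other terms are $O(|v|+|v|^2)$. So (7) holds without its last term for all $u$ once $|v|$ is small enough. A large $C_\varepsilon$ covers the remaining $v$.

*Step 2: the strategy.* Let $\delta\le1$, $h=\delta^{1/3}$ and $t_k=kh$. Put $y_k=Y_{(t_k-\delta)^+}$ and $z_k=(X_{t_k},y_k)$. On $(t_k,t_{k+1}]$ let $U_t=X_t-X_{t_k}$ and
$$\theta_t=\nabla_x\phi(X_t,y_k)+\nabla\Psi_{z_k}(U_t)+\varepsilon\,\frac{t_{k+1}-t}h\,\nabla\psi(U_t).$$
This strategy is bounded and lies in $\Theta_\delta$. Fix $\mathbb P\in\mathcal P$. By Itô's formula, the increment of $\log V^\theta$ over the block is at least
$$\begin{aligned}&\phi(X_{t_{k+1}},y_k)-\phi(z_k)+\Psi_{z_k}(U_{t_{k+1}})-C\varepsilon h\\&\quad+\int_{t_k}^{t_{k+1}}\Big[\frac\varepsilon h\psi(U_t)-\tfrac12\big(\Delta_x\phi+|\nabla_x\phi|^2\big)(X_t,y_k)-\tfrac12|M(z_k)|_*\Big]dt .\end{aligned}$$
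The same calculation bounds the loss over an incomplete block by a constant. It therefore suffices to consider grid times.

*Step 3: summation.* Let $v_k=Y_{t_{k+1}}-Y_{t_k}=w_k+a_k$, where $w_k$ is the Brownian increment and $a_k$ is the drift integral. Let $e_k=|Y_{t_k}-y_k|$. Then
$$|\phi(X_{t_{k+1}},y_k+v_k)-\phi(z_{k+1})|\le C(e_k+e_{k+1}).$$
Apply (7) at $(z_k,U_{t_{k+1}},v_k)$. The terms in $\Psi$ cancel, and $\phi(z_{k+1})-\phi(z_k)$ telescopes.

By the martingale law of large numbers, the terms $\nabla_y\phi(z_k)\cdot w_k$ average to zero. For the same reason, each quadratic form in $w_k$ may be replaced by $h$ times its trace. The remaining errors are at most
$$C_\varepsilon\big(|w_k|^3+|w_k||a_k|+|a_k|^2\big)+C(e_k+e_{k+1}).$$
By the ergodic property for $|b|^2$, their long-run average per block is at most $C_\varepsilon h^{3/2}+C\sqrt\delta$. Note that $\sqrt\delta=h^{3/2}$.

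Put $\Xi=L^{0,0}\phi+\frac12|\nabla_x\phi|^2+|M|_*$. Replacing the arguments $z_k$ and $(X_t,y_k)$ by $Z_t$ in the remaining integrands costs at most
$$C\big(1+|b(Z_t)|\big)\big(|U_t|\wedge1+|Y_t-y_k|\big).$$
The part containing $|Y_t-y_k|$ has time average $O(\sqrt h)$, by Cauchy–Schwarz. Since $(|u|\wedge1)^2\le3\psi(u)$, the other part is at most
$$\frac\varepsilon h\psi(U_t)+\frac{Ch}\varepsilon\big(1+|b(Z_t)|^2\big).$$
Its first term is cancelled by the gain in Step 2. Hence, for every $\mathbb P\in\mathcal P$,
$$g(\theta;\mathbb P)\ge-\int\Xi\,p-C\varepsilon-C_\varepsilon\sqrt h .$$
By (4), $-\int\Xi\,p=J(\nabla_x\phi)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### A.3 Proof of Proposition 4.3

We first reduce the construction to a finite time interval.

**Lemma A.4.** Let $\mathbb Q$ be a law on $C([0,T];F)$ satisfying (1) with $dA_t=\alpha_tdt$ and $\frac1{2T}\mathbb E\int_0^T|\alpha_t|^2dt\le K$. Suppose that every $Z_t$ has density $p$ and that the law of $(Z_0,Z_T)$ is equivalent to Lebesgue measure. Let $\mathbb P$ be obtained by starting from $p$ and concatenating blocks with law $\mathbb Q(\,\cdot\mid Z_0)$. Then $\mathbb P\in\mathcal P^K$, and every $\theta\in\Theta_\delta$ satisfies
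$$g(\theta;\mathbb P)\le\frac1{2T}\,\mathbb E^{\mathbb Q}\!\int_0^T|\bar\alpha_t|^2dt,\qquad \bar\alpha_t=\mathbb E^{\mathbb Q}[\alpha_t\mid\mathcal G_t^\delta].$$

*Proof.* The blocks form a stationary Markov chain. A bounded harmonic function of this chain depends only on the endpoint of the block and is harmonic for $(Z_{kT})_k$. It is thus constant, so the chain is ergodic. Birkhoff's theorem gives $\mathbb P\in\mathcal P^K$.

Give the investor the larger information $\mathcal G_t^\delta\vee\mathcal F_{kT}$ for $t\in[kT,(k+1)T)$. In this filtration $X$ is a Brownian motion plus the drift $\bar\alpha$, computed block by block. So $V^\theta/V^{\bar\alpha}$ is a nonnegative local martingale, and its paths are almost surely bounded. By Birkhoff's theorem, $V^{\bar\alpha}$ has the stated growth rate. ∎

Now work under $\widetilde{\mathbb P}$ on $[0,\delta]$, where $\mathcal G_t^\delta=\sigma(Z_0,X_s:s\le t)$. Write $S_t=1_{\{t\ge\varepsilon\delta\}}S$, $R_t=\rho+S_t$ and $\beta_t=\xi+\mathsf DS_t$. The next lemma bounds the Fisher information of the filter. Its proof adapts the entropy method for Fokker–Planck equations [5].

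**Lemma A.5.** Let $f_t(y)$ be a $\mathcal G^\delta$-progressive $\mathbb R^m$-valued random field that is $C^1$ in $y$ and bounded together with its $y$-derivative. Then
$$\Big|\mathbb E\int_{\varepsilon\delta}^\delta\operatorname{div}_yf_t(Y_t)\,dt\Big|\le C\Big(\mathbb E\int_{\varepsilon\delta}^\delta|f_t(Y_t)|^2dt\Big)^{1/2},$$
with $C$ uniform as in Proposition 4.3.

*Proof.* Let $\pi_t$ be the conditional law of $Y_t$ given $\mathcal G_t^\delta$. Evaluate all coefficients at $(X_t,\cdot)$. Put $\bar\beta_t=\pi_t(\beta_t)$ and $dI_t=dX_t-\bar\beta_tdt$. The drifts are square integrable, so by [12] the process $I$ is a Brownian motion and, for $\varphi\in C_b^2(\mathbb R^m)$,
$$d\pi_t(\varphi)=\pi_t\big(\tfrac12\Delta\varphi+b\cdot\nabla\varphi\big)dt+\pi_t\big((\beta_t-\bar\beta_t)\varphi+R_t\nabla\varphi\big)\cdot dI_t. \tag{8}$$

Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2})$. It satisfies $|\nabla k|+|\nabla^2k|\le Ck$. For $0<a\le\sqrt\delta$, put $k_a=a^{-m}k(\cdot/a)$, $u_t=k_a*\pi_t$ and $j_t=k_a*(b\pi_t)$. Then (8) gives
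$$du=\big(\tfrac12\Delta u-\operatorname{div}j\big)dt+(\zeta-R\nabla u)\cdot dI,$$
where
$$\zeta(y)=k_a*\big((\beta-\bar\beta)\pi\big)(y)+\int\big(R(y)-R(y')\big)\nabla k_a(y-y')\,\pi(dy').$$
The last integrand is at most $Ca^{-1}|y-y'|\,k_a(y-y')$. Cauchy–Schwarz therefore gives, uniformly in $a$ and $t$,
$$\mathbb E\int|j|^2/u\,dy\le\|b\|^2,\qquad \mathbb E\int|\zeta|^2/u\,dy\le C .$$

Let $H(t)=-\mathbb E\int u_t\log u_t\,dy$ and $\mathcal I(t)=\mathbb E\int|\nabla u_t|^2/u_t\,dy$. Apply Itô's formula to $u\log u$ at each $y$, take expectations, and integrate by parts in $y$. This yields
$$H'(t)=\mathbb E\int\Big(\tfrac12|\nabla u|^2-j\cdot\nabla u-\tfrac12|\zeta-R\nabla u|^2\Big)\frac{dy}u .$$
For fixed $a$, these steps are justified by Cauchy–Schwarz and the bounds
$$u\le C_a,\qquad |\nabla u|+|\Delta u|\le C_au,\qquad |\operatorname{div}j|\le C_a\,k_a*(|b|\pi),$$
$$u\log^2u\le C_a(1+|y-Y_0|^2)u+Ce^{-|y-Y_0|/2},\qquad \mathbb E\int|y-Y_0|^2u_t\,dy\le C\delta .$$

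Let $r=\sup|\rho+S|_{op}<1$ and $\kappa=(1-r^2)/4$. Young's inequality gives $H'\ge\kappa\mathcal I-C_1$. Stam's and Jensen's inequalities give $\mathcal I\ge2\pi em\,e^{-2H/m}$. Hence
$$\frac d{dt}\exp\Big(\frac2m\big(H(t)+C_1t\big)\Big)\ge4\pi e\kappa ,$$
and so $H(\varepsilon\delta)\ge\frac m2\log(\varepsilon\delta)-C$. The second moment bound and the maximal entropy property of the Gaussian give $H(\delta)\le\frac m2\log\delta+C$. Therefore
$$\kappa\int_{\varepsilon\delta}^\delta\mathcal I\,dt\le H(\delta)-H(\varepsilon\delta)+C_1\delta\le C+\frac m2\log\frac1\varepsilon .$$
Apply Cauchy–Schwarz to $\int u\operatorname{div}f\,dy=-\int f\cdot\nabla u\,dy$ and let $a\to0$.

The constant uses only $\varepsilon$, the dimensions, and upper bounds for $r$, $|S|_{C^1}$, $\|\beta_t\|$ and $\|b\|$. These bounds persist when $S$ is replaced by $sS$. ∎

*Proof of Proposition 4.3.* Fix $n$ and put $t_i=i2^{-n}\delta$. Let $\mu_t$ be the $\widetilde{\mathbb P}$-law of
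$$U_t^n=(Z_0,X_{t\wedge t_1},\dots,X_{t\wedge t_{2^n}},Y_t).$$
For a test function $\Phi$ of this vector, write $\nabla^t\Phi=\sum_{i:t_i>t}\nabla_{x_i}\Phi$. The measures $\mu_t$ solve the Fokker–Planck equation for
$$\tfrac12\nabla^t\!\cdot\nabla^t\Phi+\tfrac12\Delta_y\Phi+(\rho+S_t):\nabla_y\nabla^t\Phi+\beta_t\cdot\nabla^t\Phi+b\cdot\nabla_y\Phi. \tag{9}$$

Let $\varphi(t,u)$ be a Borel $\mathbb R^d$-valued function, $C^1$ in $y$ and bounded with its $y$-derivative. Then
$$S_t:\nabla_y\varphi=\operatorname{div}_y(S_t^\top\varphi)-\varphi\cdot\operatorname{div}_yS_t .$$
By Lemma A.5 and the Riesz representation theorem, there is a Borel $\eta^n$ such that, for all such $\varphi$,
$$\iint S_t:\nabla_y\varphi\,d\mu_tdt=\iint\eta^n\cdot\varphi\,d\mu_tdt,\qquad \iint|\eta^n|^2d\mu_tdt\le C^2|S|_{C^1}^2 .$$
Take $\varphi=1_{\{t\le s\}}\nabla^t\Phi$. This shows that $\mu_t$ also solves the equation for (9) with correlation $\rho$ and price drift $\beta_t+\eta^n$.

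Superposition provides a process with this new generator and marginals $\mu_t$. Its price coordinates start equal and have identical increments until they are frozen. It is therefore the process $U^n$ of a path $Z$ satisfying (1), and
$$\Big(\frac1\delta\,\mathbb E\int_0^\delta|\dot A_t|^2dt\Big)^{1/2}\le\max\{\|\xi\|,\|\beta\|\}+C|S|_{C^1}\delta^{-1/2}. \tag{10}$$

Every $Z_t$ has density $p$, and $b\in L^2(p)$. Together with (10), this makes the laws of $(Z,A,W)$ tight as $n\to\infty$. Take a limit point. Equation (1) persists because $b$ is continuous. Future increments of $W$ remain independent of the past of the triple, and (10) persists by lower semicontinuity.

Let $\mathbb Q$ be the limit law of $Z$, and replace $\dot A_t$ by $\alpha_t=\mathbb E[\dot A_t\mid\mathcal F_t]$. By Lévy's theorem and Jensen's inequality, (1) and (10) hold in the filtration of $Z$.

The grids are nested. Hence, for each $t\le\delta$, the triple $(Z_0,(X_s)_{s\le t},Y_t)$ has the same law under $\mathbb Q$ and $\widetilde{\mathbb P}$. Lemma A.4 thus applies with $T=\delta$, and properties 1 and 2 follow. The drift of $X$ in the filtration $\mathcal G^\delta$ is determined by the law of $(Z_0,X)$, so $\bar\alpha=\bar\beta$. Since $\mathbb E|\bar\beta_t|^2\le\|\beta_t\|^2$, property 3 follows too. ∎

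### A.4 Proof of Theorem 4.1

Apply Proposition 4.3 to the fields in $\xi+\mathcal V$ and let $\varepsilon\to0$. This gives $\lambda_\delta\le\inf_{\mathcal C}\frac12\|\beta\|^2$ for $\delta\le1$, using only models in $\bigcup_K\mathcal P^K$. Lemmas A.2 and A.3 now give (3) for both classes.

If $\theta^*$ depends on $y$, then $\nabla_y\theta^*\ne0$ as a distribution. Since $\mathcal S$ contains all small test fields, some $S\in\mathcal S$ has $\langle\theta^*,\mathsf DS\rangle<0$. There are then $c_0,s_0>0$ such that
$$\Lambda(\rho+sS)\le\tfrac12\|\theta^*+s\mathsf DS\|^2\le\lambda_{\mathcal P}-c_0s,\qquad 0\le s\le s_0. \tag{11}$$
Thus $\lambda_{0+}<\lambda_{\mathcal P}$. ∎

### A.5 Proof of Theorem 4.2

We may now take $\xi=\theta^*$. Let $\mathbb P^*$ be the stationary diffusion with generator $L^{\theta^*,\rho}$, and put $a=\sqrt{2(K-\lambda_{\mathcal P})}$.

*Step 1: a predictor strategy.* Write $t^-=(t-\delta)^+$ and define
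$$\theta_t=\theta^*\big(X_t,\ Y_{t^-}+\rho^\top(X_t-X_{t^-})\big),\qquad e_t=\theta^*(Z_t)-\theta_t .$$
Then $\theta\in\Theta_\delta$. The process $B=W^Y-\rho^\top W^X$ is a Brownian motion with covariance $I-\rho^\top\rho$, independent of $W^X$. Put $N_t=B_t-B_{t^-}$.

The error in the predicted factor is $N_t+\int_{t^-}^t(b(Z_s)-\rho^\top\alpha_s)ds$. Since $M$ is bounded and Lipschitz, Taylor's formula gives
$$|e_t-M(Z_{t^-})N_t|+|(M(Z_t)-M(Z_{t^-}))N_t|\le C|W_t-W_{t^-}|^2+C\int_{t^-}^t\big(|b(Z_s)|+|\alpha_s|\big)ds. \tag{12}$$
Here we used $|N|(|z|\wedge1)\le|N|^2+(|z|\wedge1)^2$ with $z=Z_t-Z_{t^-}$.

Fix $\mathbb P\in\mathcal P^K$, and write $[\![f]\!]^2=\limsup_T\frac1T\int_0^T|f_t|^2dt$. For $t\ge\delta$, the conditional mean of $|M(Z_{t^-})N_t|^2$ given $\mathcal F_{t^-}$ is $\delta\operatorname{Tr}(M(I-\rho^\top\rho)M^\top)(Z_{t^-})$. The centred terms, integrated over alternate blocks of length $\delta$, are martingale differences with bounded variances. Hence $[\![M(Z_{t^-})N_t]\!]=\Gamma\sqrt\delta$, and (12) gives
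$$[\![e]\!]\le\mathsf e:=\Gamma\sqrt\delta+C\delta\sqrt K .$$

For $\phi\in C_c^\infty$, Itô's formula shows that $\nabla_x\phi(Z_t)\cdot\alpha_t$ has time average $\langle\nabla_x\phi,\theta^*\rangle$. By Cauchy–Schwarz and the ergodic property, this extends from $\nabla_x\phi$ to $\theta^*\in\mathcal H$. It follows that $[\![\alpha-\theta^*(Z)]\!]\le a$. The identity
$$\theta\cdot\alpha-\tfrac12|\theta|^2=\theta^*\!\cdot\alpha-\tfrac12|\theta^*|^2-e\cdot(\alpha-\theta^*)-\tfrac12|e|^2$$
and the martingale law of large numbers now give
$$\lambda_{\mathcal P}-\lambda_{\delta,K}\le a\,\mathsf e+\tfrac12\mathsf e^2 .$$
This proves the upper bound in (b), and the upper bound in (a) when $K\delta\le1$. For $K\delta>1$, use $\lambda_{\delta,K}\ge0$. With $K=\lambda_{\mathcal P}$, the same estimate bounds the loss under $\mathbb P^*$ by $\Gamma^2\delta/2+o(\delta)$.

*Step 2: the lower bound in (a).* Take $S$ from (11) and $s=c_1\min\{1,\sqrt{K\delta}\}$. Apply Proposition 4.3 to $sS$ with $\varepsilon=1/2$. The resulting model lies in $\mathcal P^{K'}$, where
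$$\sqrt{2K'}\le\sqrt{2\lambda_{\mathcal P}}+Cs/\sqrt\delta\le\sqrt{2K}$$
if $c_1$ is small enough in terms of $K_0$. By (11), every delayed strategy loses at least $c_0s/2$ in this model.

It remains to prove the lower bound in (b). We construct an extra drift that is nearly parallel to the prediction error and preserves $p$ exactly.

*Step 3: an approximate drift.* Fix $a'\in(0,a)$ and an integer $n\ge2$, and put $T=n\delta$. From now on, constants may depend on $n$ and $a'$ but not on $\delta$. Work on $[0,T]$, with $W$, $B$ and $N$ defined under $\mathbb P^*$. Let $\nu=\mathbb P^*\otimes dt/T$, and let $\tau$ be the projection onto the ball of radius $n$ in $\mathbb R^d$. Define
$$f_t=1_{\{t\ge\delta\}}\frac{a'}\Gamma\,\tau(\zeta_t),\qquad \zeta_t=\delta^{-1/2}M(Z_{t^-})N_t .$$
Then $|f|\le f_{\max}:=na'/\Gamma$. For $t\ge\delta$, the $\mathbb P^*$-law of $\zeta_t$ depends on neither $t$ nor $\delta$, and $\mathbb E^*|\zeta_t|^2=\Gamma^2$.

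By time reversal, $W_t-W_{t^-}+\int_{t^-}^tc\nabla\log p(Z_s)ds$ is a centred Gaussian vector independent of $Z_t$. So $N_t$ is within $O(\delta)$ in $L^2$ of a centred Gaussian $\widehat N_t$ independent of $Z_t$. By (12), $\zeta_t$ is within $O(\sqrt\delta)$ of $\delta^{-1/2}M(Z_t)\widehat N_t$. Since $\tau$ is odd and Lipschitz,
$$\big\|\mathbb E_\nu[f\mid t,Z_t]\big\|_{L^2(\nu)}=O(\sqrt\delta). \tag{13}$$

*Step 4: exact correction.* Put $\widetilde W=(I-\rho\rho^\top)^{-1}(W^X-\rho W^Y)$. Then $[\widetilde W,W^X]_t=tI$ and $[\widetilde W,W^Y]=0$.

Choose increasing finite $\sigma$-fields $\mathcal A_j$ that generate $\sigma(t,Z_t)$. For $\mathcal A_j$-measurable $\gamma$ with $|\gamma|\le f_{\max}$, let $D^\gamma=\mathcal E(\int(f-\gamma)\cdot d\widetilde W)$. Uniformly in $\gamma$, we have $\|D^\gamma-1\|_{L^2(\nu)}=O(\sqrt\delta)$. The map
$$\gamma\mapsto\frac{\mathbb E_\nu[D^\gamma f\mid\mathcal A_j]}{\mathbb E_\nu[D^\gamma\mid\mathcal A_j]}$$
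is a continuous self-map of a finite product of balls. By Brouwer's theorem it has a fixed point $\gamma_j$. Put $u^j=D^{\gamma_j}(f-\gamma_j)$. Then $\mathbb E_\nu[u^j\mid\mathcal A_j]=0$, which can be written as
$$\gamma_j=\mathbb E_\nu[f\mid\mathcal A_j]+\mathbb E_\nu[(D^{\gamma_j}-1)(f-\gamma_j)\mid\mathcal A_j].$$
By (13), both $\gamma_j$ and $u^j-f$ are $O(\sqrt\delta)$ in $L^2(\nu)$, uniformly in $j$.

Let $u$ be a weak limit point of $(u^j)$, and put $D=1+\int u\cdot d\widetilde W$. Along the same subsequence $D^{\gamma_j}\to D$ weakly. Hence $|u|\le2f_{\max}D$ and $\mathbb E_\nu[u\mid t,Z_t]=0$. Also $u-f$ and $D-1$ are $O(\sqrt\delta)$ in $L^2(\nu)$. We can thus write $u=D\eta$ with $|\eta|\le2f_{\max}$, and then $D=\mathcal E(\int\eta\cdot d\widetilde W)>0$.

Under $\mathbb Q=D_T\mathbb P^*$, equation (1) holds with $\alpha=\theta^*(Z)+\eta$. We check that every $Z_t$ still has density $p$. For $\varphi\in C_c^\infty(F)$, the function $w(s,z)=\mathbb E_z^*\varphi(Z_{t-s})$ is a bounded classical solution of the backward equation. Thus $\varphi(Z_t)=w(0,Z_0)+\int_0^t\nabla w(s,Z_s)\cdot dW_s$, and
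$$\mathbb E^*[(D_t-1)\varphi(Z_t)]=\mathbb E^*\!\int_0^tu_s\cdot\nabla_xw(s,Z_s)\,ds=0 .$$

Write $\mathsf E$ for expectation under $\mathbb Q\otimes dt/T$. Since $\eta-f=(u-f)-(D-1)\eta$ and $\eta-f$ is bounded,
$$\mathsf E[\eta\mid t,Z_t]=0,\qquad \mathsf E|\eta-f|^2=O(\delta). \tag{14}$$
Consequently $\mathsf E|\alpha|^2=2\lambda_{\mathcal P}+\mathsf E|\eta|^2\le2\lambda_{\mathcal P}+a'^2+O(\sqrt\delta)$. This is at most $2K$ for small $\delta$. As $\mathbb Q$ is equivalent to $\mathbb P^*$, Lemma A.4 applies.

*Step 5: the extra drift is nearly invisible.* Fix $t\ge\delta$ and condition on $\mathcal F_{t^-}$. Under $\mathbb Q$, the increments of $(X,B)$ on $[t^-,t]$ are those of two independent Brownian motions plus the drift $(\alpha,-\rho^\top\eta)$. By the Girsanov entropy bound, their law has expected relative entropy $O(\delta)$ with respect to the driftless product law.

By the chain rule, the same bound holds for the conditional law of the increments of $B$ given $\mathcal G_t^\delta$. The variable $f_t$ is bounded and has mean zero when these increments are Brownian. Pinsker's inequality and (14) therefore give
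$$\mathsf E|\bar\eta|^2=O(\delta),\qquad \bar\eta_t=\mathbb E^{\mathbb Q}[\eta_t\mid\mathcal G_t^\delta].$$

*Step 6: the loss.* Because $\eta$ is bounded and the marginals are $p$, (12) gives $\mathsf E|e-\sqrt\delta\,\zeta|^2=O(\delta^2)$ and $\mathsf E|e|^2=O(\delta)$. Recall that $\theta^*(Z)=\theta+e$, where $\theta$ is $\mathcal G^\delta$-adapted, and that $\mathsf E[\theta^*(Z)\cdot\eta]=0$. Hence
$$\begin{aligned}\tfrac12\mathsf E|\bar\alpha|^2&\le\lambda_{\mathcal P}+\mathsf E[\theta^*(Z)\cdot\bar\eta]+O(\delta)\\&=\lambda_{\mathcal P}+\mathsf E[\theta\cdot\eta]+O(\delta)\\&=\lambda_{\mathcal P}-\mathsf E[e\cdot\eta]+O(\delta).\end{aligned}$$
Replace $\eta$ by $f$, then $e$ by $\sqrt\delta\,\zeta$, and then $\mathbb Q$ by $\mathbb P^*$. Each replacement changes the last expectation by $O(\delta)$. Lemma A.4 now yields
$$\liminf_{\delta\downarrow0}\frac{\lambda_{\mathcal P}-\lambda_{\delta,K}}{\sqrt\delta}\ge\Big(1-\frac1n\Big)\frac{a'}\Gamma\,\mathbb E^*[\zeta_T\cdot\tau(\zeta_T)].$$
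The right side does not depend on $\delta$, and it tends to $a\Gamma$ as $n\to\infty$ and $a'\uparrow a$. ∎
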